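# When Can PCA Data Simulate Informative Augmentations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the latent variable model of Fleissner, Esser and Ghoshdastidar, maximum likelihood yields PCA under isotropic augmentations and a non-contrastive loss under orthogonal ones. We ask whether data from either version can be converted into data from the other without knowing the signal. For sample sizes proportional to the dimension, we find the exact threshold in both directions. On one side, a polynomial-time procedure produces data whose law is contiguous to the target. On the other, every procedure has total variation error tending to one. Both thresholds follow from a criterion that compares any two spiked covariance models through a single convex curve.

**Index Terms.** Non-contrastive learning, spiked covariance model, comparison of experiments, average-case reductions

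## I. Introduction

Fleissner, Esser and Ghoshdastidar [1] derive PCA and a non-contrastive loss from one generative process. The unknown signal $W$ appears either as extra variance in the data or as missing variance in the augmentations. In the second case, whoever draws the augmentations seems to need to know $W$ already. We examine whether ordinary unlabeled data can replace that knowledge.

**Comparing estimators.** One can ask which of the two maximum likelihood estimates (MLEs) is more accurate. This does not settle which data are more useful once a prior on $W$ is available, as proposed in [1]. With a sparse prior, for instance, $W$ may be recoverable although both MLEs fail.

**Comparing data.** If one kind of data can be efficiently converted into the other, then algorithms transfer for all priors at once. The known conversion from a positive to a negative spike inverts the sample covariance, and needs $n\gg d^3$ samples in dimension $d$ [2]. We therefore ask:

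> *When the sample size is comparable to the dimension, can PCA data be turned into informative positive pairs with the same unknown signal? Can the pairs be turned back?*

We answer both questions with exact constants, for every limit of $n/d$ and every fixed signal rank. The answers are asymmetric. Whenever the non-contrastive MLE is asymptotically more accurate than PCA, its data can simulate PCA data. In the other direction, simulation can be impossible even when PCA recovers most of the signal and the non-contrastive MLE recovers none.

## II. Simulating one model from the other

Let $W\in\mathbb R^{d\times k}$ have orthonormal columns. The model of [1] draws $n$ independent pairs according to
$$z\sim\mathcal N(0,I_k),\qquad x\mid z\sim\mathcal N(Wz,A),\qquad x^+\mid x\sim\mathcal N(x,B).$$
Thus $x$ and $x^+-x$ are independent, with covariances $WW^\top+A$ and $B$. There are two versions.

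1. The *isotropic noise model* $\mathsf P$ has $A=\sigma^2I$ and $B=\epsilon^2I$. Only the law of $x$ depends on $W$, and the MLE is PCA.
2. The *orthogonal noise model* $\mathsf N$ has $A=\rho I-WW^\top$ and $B=\gamma I-WW^\top$, with $\rho,\gamma>1$. Only the law of $x^+-x$ depends on $W$, and the MLE minimizes the non-contrastive loss $\sum_i\|W^\top(x_i-x_i^+)\|^2$.

Throughout, $k$ and the noise parameters are fixed and known, while $d\to\infty$ and $n/d\to\tau\in(0,\infty)$. For nonzero $\theta>-1$, let $\mathsf S(\tau,\theta)$ be the model in which $X\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,I+\theta WW^\top)$ rows. The uninformative half of a pair can be discarded and redrawn, so after rescaling
$$\mathsf P=\mathsf S(\tau,1/\sigma^2),\qquad \mathsf N=\mathsf S(\tau,-1/\gamma).$$

A source model **simulates** a target model if some randomized polynomial-time procedure, not given $W$, maps source data to an output with the following property. For every sequence $W_d$, the output law and the target law with the same $W_d$ are mutually contiguous. That is, a sequence of events has probability tending to zero under one law exactly when it does under the other. Running time counts real arithmetic, Gaussian sampling and eigendecompositions.

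Simulation is **impossible** if, for every sequence of Markov kernels, efficient or not, there are $W_d$ along which the total variation distance between these laws tends to one.

The simplest simulation adds noise. If $G$ is a standard Gaussian matrix and $0<c<1$, then $\sqrt c\,X+\sqrt{1-c}\,G$ follows $\mathsf S(\tau,c\theta)$.

## III. A Criterion for Simulation

Let $\mu$ be the Marchenko–Pastur law. It has an atom $(1-\tau)_+$ at zero and density $\tau\sqrt{(s_+-s)(s-s_-)}/(2\pi s)$ between $s_\pm=(1\pm\tau^{-1/2})^2$. Put
$$\beta=\frac{\theta}{1+\theta},\qquad \lambda=\sqrt\tau\,|\theta|,\qquad y(s)=1+\tau\theta-\tau\beta s .$$
We call a model *critical* if $\lambda=1$. The image $\nu$ of $\mu$ under $y$ has an atom $(1-\tau)_+$ at $y_0=1+\tau\theta$ and density $f=\sqrt{\max(h,0)}/2\pi$, where
$$h(y)=\frac{(y_+-y)(y-y_-)}{\beta^2(y-y_0)^2},\qquad y_\pm=\frac{(1\pm\lambda)^2}{1+\theta}.\tag{1}$$
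Evaluating the Stieltjes transform of $\mu$ gives $\int y^{-1}d\nu=1-\omega$, where
$$\frac{\omega}{1-\omega}=\frac{(\lambda^2-1)_+}{1+\theta}.\tag{2}$$
Let $q$ be the increasing quantile function of $1/y$ under $\nu$, with $q(0)$ and $q(1)$ the ends of its range. The *Lorenz curve* of the model is
$$\Lambda(t)=\int_0^tq(u)\,du,\qquad 0\le t\le1 .$$
We will show that these curves decide which models simulate which.

### A. The signal in the sample eigenbasis

Write $X^\top X/n=V\operatorname{diag}(s_i)V^\top$, ordered so that $y(s_i)$ is nonincreasing, with $V$ uniform among all such eigenbases. Let $U=V^\top W$ have rows $u_i$.

For pure noise, $V$ is Haar distributed and independent of $XV$. The likelihood ratio against pure noise is proportional to $\exp(\beta\|XW\|_F^2/2)$, and $\sum_i\|u_i\|^2=k$. Hence, given $XV$, the density of $V$ with respect to Haar measure is proportional to
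$$\exp\Big(-\frac d2\sum_{i=1}^d y(s_i)\|u_i\|^2\Big).\tag{3}$$
In finite-$d$ formulas such as this one, $y$ and $\omega$ are computed with $n/d$ in place of $\tau$. If $W$ is uniformly random, (3) is also the density of $U$ given $(X,V)$.

Set $N=d-k$ and $a_i=1/y(s_i)$. For a noncritical model we use three standard facts.

- **(F1)** In probability, the empirical law of $s_1,\dots,s_N$ tends to $\mu$, and its extreme points tend to those of $\operatorname{supp}\mu$. If $\lambda<1$, the same holds for $s_1,\dots,s_d$ [4].
- **(F2)** $\sum_{i\le N}a_i=(1-\omega)d+O_P(\sqrt d)$. This follows from the central limit theorem for linear spectral statistics of pure noise [5] and from interlacing.
- **(F3)** If $\lambda>1$, then $y(s_i)=O_P(d^{-1/2})$ for $i>N$. In other words, the outliers lie within $O_P(d^{-1/2})$ of $(1+\theta)(1+1/(\tau\theta))$ [6], [7].

The usual argument for (F3) applies to every $\tau$. In a basis starting with $W$, write $X=(\sqrt{1+\theta}\,G,Z)$. The outliers solve $\det(I_k-(1+\theta)G^\top(nsI-ZZ^\top)^{-1}G)=0$, and the quadratic form is within $O_P(d^{-1/2})$ of its mean given $Z$.

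Let $\Xi_a$ denote a matrix with independent rows $\mathcal N(0,a_iI_k)$, $i\le N$. Let $\Xi_{a,\omega}$ be $\Xi_a$ with the block $\sqrt{\omega d}\,H$ appended, where $H$ is an independent Haar matrix in $O(k)$. We write $\mathcal W$ for the quadratic Wasserstein distance in Frobenius norm.

**Lemma 1.** *In a noncritical model, conditionally on the spectrum, $\mathcal W(\sqrt d\,U,\ \Xi_{a,\omega})=O_P(1)$.*

*Proof.* Fix a spectrum satisfying (F1)–(F3) with given constants. We use Talagrand's inequality [9]: if $Q$ is Gaussian with covariance at most $CI$, then $\mathcal W(P,Q)^2\le2C\,\mathrm{KL}(P\|Q)$.

*Case $\lambda<1$.* Let $\Xi$ have independent rows $\mathcal N(0,a_iI_k)$ for all $i\le d$. Define
$$T=\Xi^\top\Xi/d,\qquad \hat U=\Xi(\Xi^\top\Xi)^{-1/2},\qquad M=\hat U^\top\operatorname{diag}(y(s_i))\hat U .$$
The frame $\hat U$ has density proportional to $(\det M)^{-d/2}$ [8]. It therefore acquires density (3) when the law of $\Xi$ is reweighted by
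$$\psi=\exp\big(-\tfrac d2(\operatorname{Tr}M-k-\log\det M)\big)\le1 .$$
We have $M=T^{-1/2}(G^\top G/d)T^{-1/2}$ with $G$ standard Gaussian. By (F2), $M=I+O_P(d^{-1/2})$, so $\mathbb E\psi$ is bounded below.

The reweighted law thus has bounded density, and lies within $\mathcal W$-distance $O(1)$ of the law of $\Xi$. Under it, $\|\Xi-\sqrt d\,\hat U\|_F^2\le d\|T-I\|_F^2$ still has bounded mean. Setting the last $k$ rows to zero costs a further $O(1)$.

*Case $\lambda>1$.* For a uniform frame, the top $N\times k$ block $U_0$ has density proportional to $\det(I-U_0^\top U_0)^{-1/2}$ [10]. The bottom block is $H(I-U_0^\top U_0)^{1/2}$ with $H$ an independent Haar matrix. Put
$$T=\Xi_a^\top\Xi_a/d,\qquad R=T-(1-\omega)I,\qquad E=\operatorname{diag}(y(s_i))_{i>N}.$$
By (3), the law of $(\sqrt d\,U_0,H)$ is that of $(\Xi_a,H)$ reweighted by
$$\psi=\mathbf 1_{T\prec I}\,\det(I-T)^{-1/2}\exp\big(\tfrac d2\operatorname{Tr}(EHRH^\top)\big).$$
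By (F3), the exponent is at most $C\sqrt d\,\|R\|$ in absolute value. By (F2) and Bernstein's inequality, $\mathbb P(\sqrt d\|R\|>t)\le Ce^{-t^2/C}$ for $t\le\sqrt d$. So $\mathbb E\psi$ is bounded below, and $\mathbb E[\psi^{5/4};\|R\|\le\omega/2]$ is bounded above.

To control the remaining event, condition on all but $k+1$ rows. Then $I-T=M-Z^\top Z$, where $M\preceq I$ is fixed and $Z\in\mathbb R^{(k+1)\times k}$ has density at most $d^C$. Substituting $Z=Z'M^{1/2}$ gives
$$\mathbb E\big[\det(I-T)^{-3/4};\,T\prec I\big]\le d^C\int_{\|Z'\|<1}\det(I-Z'^\top Z')^{-3/4}\,dZ'=O(d^C).$$
The event $\|R\|>\omega/2$ has exponentially small probability, and the exponential factor in $\psi$ is at most $e^{C\sqrt d}$ on $T\prec I$. Hölder's inequality now gives $\mathbb E\psi^{5/4}=O(1)$. In particular, the reweighted law has bounded relative entropy.

The marginal of $H$ remains Haar, because (3) is invariant under $U\mapsto UQ$ for $Q\in O(k)$. Applying Talagrand's inequality conditionally on $H$ couples the top blocks at cost $O(1)$ with the same $H$. The bottom blocks then differ by at most $\sqrt{d/\omega}\,\|R\|_F$. By Hölder's inequality, this has bounded second moment under the reweighted law. ∎

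The MLE consists of the last $k$ columns of $V$, so $\omega$ is its limiting overlap $\|\hat W^\top W\|_F^2/k$. The rest of the Lorenz curve measures how well the data allow us to avoid the signal.

**Lemma 2.** *Let $0<t<1$ and let $W$ be uniform. Every orthogonal projection $\Pi$ of rank $td+o(d)$, computed from $X$ and independent randomness, satisfies*
$$\|\Pi W\|_F^2/k\ge\Lambda(t)-o_P(1).$$
*In a noncritical model, the projection onto the first $\lfloor td\rfloor$ columns of $V$ attains $\Lambda(t)+o_P(1)$ for every $W$.*

*Proof.* Suppose first that $\lambda\ne1$. Condition on $(X,V,\Pi)$ and put $P=V^\top\Pi V$. Lemma 1 lets us replace $U$ by $\Xi_{a,\omega}/\sqrt d$.

In $\|P\Xi_{a,\omega}\|_F^2$, the bottom block contributes a nonnegative term, and the cross term is $O_P(\sqrt d)$. The Gaussian rows contribute $k\sum_{i\le N}P_{ii}a_i+O_P(\sqrt d)$. Since $0\le P_{ii}\le1$ and $\sum_{i\le N}P_{ii}=td+o(d)$, (F1) gives $\sum_{i\le N} P_{ii}a_i\ge d\Lambda(t)-o_P(d)$. The stated projection gives equality, and its overlap has the same law for every $W$.

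A critical model arises by adding noise to a slightly stronger one. The lower bound follows because $\Lambda(t)$ is continuous in $\theta$. ∎

### B. Redistributing variance by rotations

A procedure cannot see $U$, but it can replace $U$ by $OU$ simply by replacing $V$ by $VO^\top$. The next lemma shows that this achieves any majorized variance profile, with an error that does not grow with the dimension.

**Lemma 3.** *Let $a,b\in[c_0,c_1]^N$ be nondecreasing, with $c_0>0$. Suppose their partial sums satisfy $A_i\le B_i$ for all $i$, and $A_N=B_N$. Then one can efficiently sample an orthogonal matrix $O$, independent of $\Xi_a$, such that*
$$\mathcal W(O\Xi_a,\Xi_b)\le C(c_0,c_1,k).$$

*Proof.* *Averaging one block.* A Haar rotation of a $p\times k$ matrix $Z$, with $p\ge k$, has the law of $F(Z^\top Z)^{1/2}$ for an independent uniform frame $F$. Using the same $F$ couples Haar rotations of $Z$ and $Z'$ at distance
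$$\|(Z^\top Z)^{1/2}-(Z'^\top Z')^{1/2}\|_F\le\frac{\|Z^\top Z-Z'^\top Z'\|_F}{s_{\min}(Z')}.\tag{4}$$

Consider $p$ rows $\sqrt{a_i}\,g_i$, with $g_i$ standard Gaussian, whose variances have mean $\bar a$ and lie in a range of length $\delta$. Compare them with the rows $\sqrt{\bar a}\,g_i$. The Gram matrices differ by $\sum_i(a_i-\bar a)(g_ig_i^\top-I)$, whose norm has fourth moment $O(\delta^4p^2)$. For $p\ge k+4$, the inverse Wishart moments give $\mathbb E\,s_{\min}(Z')^{-4}=O(p^{-2})$.

By (4), a Haar rotation therefore brings the block within $O(\delta)$ of independent rows of variance $\bar a$. For $p<k+4$, the direct coupling gives the same bound.

*Recursion.* At stage $j$ we maintain a current profile $a$ and a partition of the indices into at most $2^j$ intervals. On each interval:

- $a$ is nondecreasing;
- $A\le B$, with equality at both ends;
- all entries of $a$ and $b$ lie in one range of length $\delta_j=2^{-j}(c_1-c_0)$.

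Take such an interval $(i_1,i_2]$, and let $x$ be the midpoint of its range. Let $i_0$ be its last index with $b_{i_0}\le x$, or $i_1$ if there is none. The line $\ell(i)=B_{i_0}+x(i-i_0)$ supports the convex sequence $B$ at $i_0$. Define $A'=\max(A,\ell)$ on this interval, with increments $a'$.

Then $A'$ is convex, $A'\le B$, and $A'=B$ at $i_1,i_0,i_2$. Each $a_i'$ lies between $a_i$ and $x$. Since $A'-\ell$ is convex and minimal at $i_0$, we have $a_i'\le x$ for $i\le i_0$ and $a_i'\ge x$ afterwards. Splitting at $i_0$ therefore restores all three properties at stage $j+1$.

The set where $\ell>A$ is an interval. Hence $a'$ differs from $a$ only on one block $J$, where it has the same mean $\bar a$ and equals $x$ except possibly at the two ends. Consequently
$$\sum_{i\in J}(a_i'-\bar a)^2\le\sum_{i\in J}(a_i'-x)^2\le\delta_j^2 .$$
So a Haar rotation of $J$ turns profile $a$ into profile $a'$ at cost $O(\delta_j)$.

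*Total error.* Squared costs add over disjoint blocks, so stage $j$ costs $O(2^{j/2}\delta_j)=O(2^{-j/2})$. Later rotations do not increase $\mathcal W$, and these costs are summable. After $j=\lceil\log_2N\rceil$ stages, $\|a-b\|_2\le\sqrt N\delta_j=O(1)$, which bounds the remaining distance. ∎

### C. Comparing two spiked models

**Theorem 4.** *Let $\mathsf S(\tau_1,\theta_1)$ and $\mathsf S(\tau_2,\theta_2)$ have Lorenz curves $\Lambda_1$ and $\Lambda_2$.*

*(a) If $\Lambda_1\le\Lambda_2$ on $[0,1]$, the first model simulates $\mathsf S(\tau_2,c\theta_2)$ for every $c\in(0,1)$.*

*(b) Otherwise, simulating the second model from the first is impossible.*

*Proof.* (b) Choose $t\in(0,1)$ with $\Lambda_1(t)>\Lambda_2(t)$. We may assume the target is noncritical, since adding a little noise preserves this inequality and cannot increase total variation.

From any candidate target data, compute the optimal projection $\Pi$ of Lemma 2. On genuine data, $\|\Pi W\|_F^2/k\to\Lambda_2(t)$. On simulated data with uniform $W$, Lemma 2 for the source gives $\|\Pi W\|_F^2/k\ge\Lambda_1(t)-o_P(1)$. Thus this statistic separates the two laws along some sequence $W_d$.

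(a) *Step 1: making the inequalities strict.* Choose $c'\in(c,1)$ such that $\mathsf S(\tau_2,c'\theta_2)$ is noncritical, and give this model the index 3. By (2), either $\omega_2>\omega_3$ or both vanish.

The affine function $y_2(s)-y_3(s)$ has a nonzero slope of the same sign as that of $y_2$. So $q_3-q_2$ can change sign only from positive to negative. It is not identically zero, and its integral is $\omega_2-\omega_3\ge0$. It follows that $q_2(0)<q_3(0)$ and that $\Lambda_2<\Lambda_3$ on $(0,1)$. If $\omega_2=\omega_3$, also $q_2(1)>q_3(1)$.

Combining this with $\Lambda_1\le\Lambda_2$, either $\omega_1>\omega_3$ or both vanish, and for small $\delta>0$,
$$q_1(\delta)<q_3(0),\qquad \Lambda_1<\Lambda_3\ \text{ on }[\delta,1-\delta],\qquad q_1(1-\delta)+\frac{\omega_1-\omega_3}{\delta}>q_3(1).\tag{5}$$
Take $\delta$ and $1-\delta$ to be continuity points of $q_1$. If the source is critical, add so little noise that (5) persists.

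*Step 2: choosing the rotation.* Draw $Y_0$ from model 3 with an arbitrary known signal, and let $V_0$ be its eigenbasis. The law of $Y_0V_0$ does not depend on that signal. Let $a$ and $b$ be the variance profiles computed from the spectra of $X$ and $Y_0$. Conditionally on these spectra, we construct $O$ with
$$\mathcal W(O\,\Xi_{a,\omega_1},\ \Xi_{b,\omega_3})=O_P(1).\tag{6}$$

If $\omega_1>\omega_3$, let $J$ be the last $\lfloor\delta d\rfloor$ indices among $1,\dots,N$. Rotate $k$ rows of $J$ pairwise against the bottom $k$ rows, through the angle with cosine $\sqrt{\omega_3/\omega_1}$. The bottom block becomes $\sqrt{\omega_3d}\,H+O(1)$. The Gram matrix of block $J$ becomes $|J|\bar aI+O(\sqrt d)$, where
$$\bar a=\frac{\sum_{i\in J}a_i+(\omega_1-\omega_3)d}{|J|}.$$
Both errors are bounded in $L^4$. Now Haar-rotate $J$, and apply (4) with an independent Gaussian block of variance $\bar a$. At cost $O(1)$, we have replaced $\omega_1$ by $\omega_3$ and the entries of $a$ on $J$ by $\bar a$. If $\omega_1=\omega_3$, we skip this operation.

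By (F2), the sums of $a$ and $b$ now differ by $O_P(\sqrt d)$. Rescaling $a$ by $1+O_P(d^{-1/2})$ makes them equal, at cost $O_P(1)$.

By (F1) and (5), with probability tending to one, $a_i<b_i$ on the first $\lfloor\delta d\rfloor$ indices, $a_i>b_i$ on the last $\lfloor\delta d\rfloor$, and $A_i<B_i$ in between. Hence $A\le B$ everywhere, and Lemma 3 gives (6). On the exceptional event, take $O=I$.

*Step 3: coupling the data.* Put $V'=VO^\top$ and $Y=Y_0V_0V'^\top$. By (6) and Lemma 1 for both models, we can couple $U'=V'^\top W=OU$ with a frame $U^*$ having the conditional law (3) of model 3, so that
$$\|U'-U^*\|_F=O_P(d^{-1/2}).$$
Choose this coupling conditionally independent of $V'$ given $U'$ and the spectra.

Aligning the columns one at a time by plane rotations gives an orthogonal $R$ with $RU'=U^*$ and $\|R-I\|_F\le C_k\|U'-U^*\|_F$. The conditional law of $V'$ is invariant under left multiplication by orthogonal matrices fixing $W$. Therefore $V^*=V'R^\top$ is conditionally uniform among the bases with $V^{*\top}W=U^*$.

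By (3), $Y^*=Y_0V_0V^{*\top}$ follows model 3 exactly, with signal $W$. Moreover,
$$\|Y-Y^*\|_F\le\|Y_0\|\,\|R-I\|_F=O_P(1).$$

*Step 4: smoothing.* Output $\sqrt{c/c'}\,Y+\sqrt{1-c/c'}\,G$, and call its law $P_W$. The same operation on $Y^*$ gives the target law $Q_W$. Given $(Y,Y^*)$, these are Gaussian shifts of each other. By Cauchy–Schwarz, for all $K>0$ and all events $E$,
$$P_W(E)\le\mathbb P(\|Y-Y^*\|_F>K)+e^{CK^2}Q_W(E)^{1/2},\tag{7}$$
and likewise with $P_W$ and $Q_W$ exchanged. All bounds are uniform in $W$, which proves mutual contiguity. ∎

Inequality (7) can be averaged over any prior on $W$. Every guarantee that holds with probability tending to one on the target therefore transfers to the source, with polynomial overhead.

## IV. Thresholds for PCA and Non-Contrastive Learning

We now evaluate the criterion for $\mathsf P$ and $\mathsf N$ with the same number of pairs. Write $r=\sqrt\tau$.

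We use the classical *cut criterion* [11]. Suppose two densities of equal mass have a difference $f_1-f_2$ with successive weak signs $+,-,+$. Then their distribution functions cross at most once, and so do their quantile functions. The difference $\Lambda_2-\Lambda_1$ first increases and then decreases. It is therefore nonnegative throughout if it is nonnegative at the right endpoint.

**Lemma 5.** *Let $\tau\ge1$.*

*(i) If $y_+^{\mathsf P}>y_+^{\mathsf N}$ and $\omega_{\mathsf P}\ge\omega_{\mathsf N}$, then $\Lambda_{\mathsf P}\le\Lambda_{\mathsf N}$.*

*(ii) If $y_-^{\mathsf N}<y_-^{\mathsf P}$ and $\omega_{\mathsf N}\ge\omega_{\mathsf P}$, then $\Lambda_{\mathsf N}\le\Lambda_{\mathsf P}$.*

*Proof.* Neither law has an atom. The density $f_{\mathsf N}$ vanishes to the left of $y_0^{\mathsf N}<1$, and $f_{\mathsf P}$ vanishes to the right of $y_0^{\mathsf P}>1$.

Between these poles, $h_{\mathsf P}-h_{\mathsf N}$ has the sign of a polynomial of degree at most four. For $\tau>1$, it tends to $+\infty$ at the left pole and to $-\infty$ at the right one. The number of sign changes is odd, hence at most three. So $f_{\mathsf P}-f_{\mathsf N}$ has successive weak signs $+,-,+,-$, where some stretches may be empty. This passes to $\tau=1$ by pointwise convergence.

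In case (i), the difference is positive just below $y_+^{\mathsf P}$ and zero beyond it, so the last stretch carries no mass. In case (ii), the first stretch carries no mass, by the same reasoning at $y_-^{\mathsf N}$. The cut criterion applies in both cases, since $\Lambda(1)=1-\omega$. ∎

For $\tau<1$, atoms create additional crossings. We instead compare both models with the curves
$$M_L(t)=\frac{t}{L+(1-L)t}.$$
These decrease in $L$ and satisfy $1-M_L(1-t)=M_{1/L}(t)$. For $L>1$ they are convex, with end slopes $1/L$ and $L$.

**Lemma 6.** *Let $\tau<1$ and $e=y(s_+)$.*

*(i) $\Lambda\le M_L$ for $L=\max(y_0,1/y_0)$.*

*(ii) If $\lambda<1$, then $\Lambda\ge M_L$ for $L=\max(e,1/e)$.*

*Proof.* (i) Keep only $\lfloor ud\rfloor$ samples, with $0<u<\tau$. By Lemma 1, their orthogonal complement has limiting overlap $(1-u)/(1+u\theta)$ with $W$. A critical value of $u$ can be omitted, since all curves are continuous.

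If $\theta>0$, Lemma 2 applied to this complement gives $\Lambda\le M_{1+\theta}\le M_L$ on $[1-\tau,1]$. If $\theta<0$, applying it to the span of the samples gives $\Lambda\le M_{1/(1+\theta)}\le M_L$ on $[0,\tau]$. On the remaining interval, $\Lambda$ is linear with slope $1/y_0$. There it is the tangent to the convex curve $M_L$ at an endpoint, and so lies below it.

(ii) First let $\theta<0$, so that $e=y_+$. Accounting for the atom gives $\Lambda(\tau)=\tau/\zeta$, where
$$\zeta=\frac{1+\tau\theta}{1+\theta}=\sqrt{y_-y_+}+\tau\theta .\tag{8}$$
Let $g$ be affine with $g(0)=e$ and $g(\tau)=\zeta$. The curve $t/g(t)$ has derivative $e/g(t)^2$. On $[0,\tau]$ it is therefore the Lorenz curve of a density $\tilde f(y)=C/\sqrt y$ of mass $\tau$, supported between $e$ and $\zeta^2/e$. By (8), this support contains $[y_-,y_+]$.

On $[y_-,y_+]$, the difference $\tilde f-f$ has the sign of a cubic that is positive at both ends. Its signs are thus $+,-,+$. The two curves agree at $\tau$, so the cut criterion gives $t/g(t)\le\Lambda(t)$ on $[0,\tau]$.

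Next, $e\ge1/(1+\theta)$ is equivalent to $e+(1-e)\tau\ge\zeta$. Hence $M_e(t)\le t/g(t)$ on $[0,\tau]$. On $[\tau,1]$, the curve $\Lambda$ is linear and $M_e$ is convex, so $M_e\le\Lambda$ follows from the endpoints.

For $\theta>0$ we have $e=y_-\le1/(1+\theta)$. Apply the same argument to the concave curve $1-\Lambda(1-t)$, whose value at $\tau$ is again $\tau/\zeta$. The support inclusion still follows from (8), and the comparisons between curves are reversed. We obtain $1-\Lambda(1-t)\le M_e(t)$, that is, $\Lambda\ge M_{1/e}$. ∎

We can now say when PCA data suffice to produce informative pairs.

**Proposition 7.** *The isotropic noise model simulates the orthogonal noise model if*
$$\frac{(\gamma+r)^2}{\gamma(\gamma-1)}<\begin{cases}1+r^2/\sigma^2,& r<1,\\[4pt] \dfrac{(\sigma^2+r)^2}{\sigma^2(\sigma^2+1)},& r\ge1.\end{cases}$$
*Under the reverse strict inequality, simulation is impossible.*

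*Proof.* The two sides are $1/q_{\mathsf N}(0)$ and $1/q_{\mathsf P}(0)$. Under the reverse inequality, $\Lambda_{\mathsf P}>\Lambda_{\mathsf N}$ near zero, and Theorem 4(b) applies.

Suppose the inequality holds. If $r<1$, then $\lambda_{\mathsf N}<1$, and Lemma 6 gives
$$\Lambda_{\mathsf P}\le M_{y_0^{\mathsf P}}\le M_{y_+^{\mathsf N}}\le\Lambda_{\mathsf N}.$$
If $r\ge1$, the inequality reads $y_+^{\mathsf P}>y_+^{\mathsf N}$. Since $\theta_{\mathsf P}>\theta_{\mathsf N}$, this forces $\lambda_{\mathsf P}>\lambda_{\mathsf N}$. By (1) and (2), $\omega/(1-\omega)=y_+(\lambda-1)_+/(\lambda+1)$. So $\omega_{\mathsf P}\ge\omega_{\mathsf N}$, and Lemma 5(i) gives $\Lambda_{\mathsf P}\le\Lambda_{\mathsf N}$.

The strict inequality also holds for a slightly smaller $\gamma$. Theorem 4(a), applied to that stronger target, proves the claim. ∎

The opposite direction is decided at the other end of the Lorenz curve.

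**Proposition 8.** *The orthogonal noise model simulates the isotropic noise model if*
$$\begin{aligned}
\frac{\sigma^2-r}{\sqrt{\sigma^2(\sigma^2+1)}}&>\sqrt{1-r^2/\gamma} &&\text{when } r<1,\\
\frac{\sigma^2-r}{\sqrt{\sigma^2(\sigma^2+1)}}&>\frac{\gamma-r}{\sqrt{\gamma(\gamma-1)}} &&\text{when } 1\le r\le\gamma,\\
\frac{r^2-\gamma^2}{\gamma(\gamma-1)}&>\frac{r^2-\sigma^4}{\sigma^2(\sigma^2+1)} &&\text{when } r>\gamma .
\end{aligned}$$
*Under the reverse strict inequality, simulation is impossible.*

*Proof.* In the first two cases $\omega_{\mathsf N}=0$, and the inequality says that $\lambda_{\mathsf P}<1$ and $q_{\mathsf P}(1)<q_{\mathsf N}(1)$. For $r<1$, Lemma 6 gives
$$\Lambda_{\mathsf N}\le M_{1/y_0^{\mathsf N}}\le M_{1/y_-^{\mathsf P}}\le\Lambda_{\mathsf P}.$$
For $r\ge1$, Lemma 5(ii) gives the same conclusion. The inequality persists for a slightly smaller $\sigma^2$, so Theorem 4(a) applies. Under the reverse inequality, either $\omega_{\mathsf P}>0$, or both overlaps vanish and $q_{\mathsf P}(1)>q_{\mathsf N}(1)$. Either way $\Lambda_{\mathsf N}>\Lambda_{\mathsf P}$ just below $t=1$, and Theorem 4(b) applies.

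In the third case, the inequality says that $\omega_{\mathsf N}>\omega_{\mathsf P}$. Decrease $\sigma^2$ until the overlaps agree, and let $\kappa>0$ be the common value of (2). Then $\lambda^2=1+\kappa(1+\theta)$ gives $\lambda_{\mathsf P}>\lambda_{\mathsf N}$. Since $y_-=\kappa(\lambda-1)/(\lambda+1)$, we get $y_-^{\mathsf N}<y_-^{\mathsf P}$. Lemma 5(ii) and Theorem 4(a) give the simulation. The reverse inequality gives $\Lambda_{\mathsf N}(1)>\Lambda_{\mathsf P}(1)$, so Theorem 4(b) applies. ∎

**Remark 9.** Three consequences follow.

1. If the non-contrastive MLE has a larger limiting overlap than PCA, each on its own model, then $\mathsf N$ simulates $\mathsf P$. One comparison of MLEs thus transfers recovery guarantees for every prior.
2. For $r>1$, each model $\mathsf P$ below its spectral threshold ($\sigma^2>r$) is simulated by some model $\mathsf N$ below its own ($\gamma>r$). Take $\gamma$ close to $r$ in the second case. So, for any prior, an efficient recovery algorithm that beats the spectral threshold of PCA yields one that beats the non-contrastive threshold.
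3. The two models never simulate each other in both directions. By Theorem 4(b), that would force $\nu_{\mathsf P}=\nu_{\mathsf N}$. But these are affine images of $\mu$ with slopes of opposite sign, and $\mu$ has positive third central moment.

## V. Numerical Illustration

The table evaluates Propositions 7 and 8 at $\sigma^2=1$.

| $n/d$ | Overlap of PCA | $\mathsf N$ simulates $\mathsf P$ | $\mathsf P$ simulates $\mathsf N$ |
|---|---|---|---|
| 1/4 | 0 | never | $\gamma>9.11$ |
| 1 | 0 | never | $\gamma>4.24$ |
| 4 | 0.60 | $\gamma<1.60$ | $\gamma>2.83$ |
| 16 | 0.88 | $\gamma<1.88$ | $\gamma>2.37$ |
| 100 | 0.98 | $\gamma<1.98$ | $\gamma>2.14$ |

Between the two thresholds, neither model simulates the other. For example, at $n=4d$ and $\gamma=2.5$, PCA has overlap $0.6$ and the non-contrastive MLE has overlap zero. Still, PCA data cannot produce the pairs, because the pairs reveal a subspace that avoids $W$ better than any subspace of equal dimension computed from PCA data.

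As $n/d\to\infty$, both thresholds tend to $\gamma=\sigma^2+1$, where the two models have equal Fisher information.

## VI. Related Work

*Reductions between spiked models.* The closest work is that of Brennan and Bresler [2], who produce negative spikes by comparing Wishart and inverse Wishart matrices for $n\gg d^3$. Random rotations also appear in their reductions. Bresler and Harbuzova [3] reduce sparse spiked covariance models to spiked Wigner models, tracking signal strength up to subpolynomial factors. These reductions are formulated in total variation, a stronger requirement than contiguity. In exchange for the weaker requirement, Theorem 4 covers both signs at proportional sample sizes, with exact constants and a matching converse.

*Comparisons of SSL with reconstruction.* Besides [1], Van Assel et al. [12] compare joint-embedding and reconstruction objectives in linear models. Both works study particular estimators, whereas we compare the data distributions.

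*Origins of the tools.* The limiting overlaps $\omega$ and $1/y$ are known [6], [13]. Lemma 1 supplies the joint approximation of all coordinates that we need, and its first case uses the angular Gaussian envelope of [14]. The ordering of Lorenz curves is Blackwell's order for two-point experiments [15], and its connection with rotations is the Schur–Horn theorem [16]. The supporting lines in Lemma 3 are borrowed from the Chacon–Walsh construction [17]. Turning a transport bound into a bound on probabilities by adding Gaussian noise is standard; see [18] for a recent use.

## VII. Discussion and Open Questions

Informative augmentations can be produced without knowing the signal, even when PCA recovers none of it. What limits them is the ability to find directions that avoid the signal, and the accuracy of PCA does not measure this ability. Our results leave the equality cases undecided, and they raise two further questions.

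**Vanishing total variation.** Contiguity transfers guarantees that hold with probability tending to one, but it does not preserve intermediate error probabilities. In which part of the simulable region can the total variation error be made to vanish?

**Growing embedding dimension.** The constants in Lemmas 1 and 3 depend on $k$. What replaces the Lorenz curve when $k$ is proportional to $d$?
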